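# L1-norm Ranking on Random Graphs: A Phase Transition at $nqp^2=\pi/2$

Claude

*Autonomous unpublished manuscript*

## Introduction

L1-norm ranking fits scores to pairwise comparisons by least absolute deviation [1, 2]. Xiong, Cheng and Yao [3] studied it on the random graph $G(n,q)$, where each comparison is exact with probability $p$ and otherwise carries a uniform error. Their main theorem gives exact recovery of all scores once $nqp^2$ exceeds a constant multiple of $\log n$. Angular Embedding (AE) [4, 5] correlates with the truth already at $nqp^2>1$, so a logarithmic factor separates the two guarantees.

Later work proved exact recovery for unsquared deviations over rotations [6], for truncated least squares [7], and for methods based on cycle consistency [8, 9]. The logarithm is still present in the condition $nq^2p^2\gtrsim\log n$ of [9] for compact Lie groups, and in the entrywise bounds for spectral ranking in [10]. For discrete labels, the sharp threshold is known in the binary case [11, 12], and almost exact recovery is known for permutations [13]. None of these results describes the L1 solution when $nqp^2$ is bounded. Since the scores are real numbers, it is not clear that a positive fraction of them can be exactly right there.

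This report determines how many scores L1-norm ranking recovers exactly. We assume that $nq\to\infty$ and that the outlier errors are independent, with a common symmetric law without atoms. The recovered fraction is then asymptotic to the largest solution of

$$\rho=2\Phi\big(\rho\sqrt{nqp^2}\big)-1,$$

where $\Phi$ is the standard normal distribution function. It does not depend on the outlier law, and it is positive precisely when $nqp^2>\pi/2$. To our knowledge this transition is new. We also sharpen the failure exponent of [3], prove stability under noise on the inliers, and find the limiting error distribution for uniform outliers. Finally, if $nq\ge\log^2 n$ and $\liminf nqp^2>\pi/2$, a voting step turns the L1 solution into exact recovery of all scores.

## L1-norm Ranking and Exactly Recovered Nodes

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $\theta\in\mathbb R^n$ be the unknown scores. Each edge of a graph $(V,E)$ carries a comparison $x_{ij}=\theta_i-\theta_j+e_{ij}$, with $e_{ji}=-e_{ij}$. The estimator is any solution $\hat\theta$ of

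$$(L1):\quad \min_{\hat\theta}\sum_{\{i,j\}\in E}|\hat\theta_i-\hat\theta_j-x_{ij}|. \tag{1}$$

**Outlier Model on Random Graphs.** Let $(V,E)=G(n,q)$ with $q>0$. Independently, each edge is an *inlier* with probability $p$, and then $e_{ij}=0$. Otherwise it is an *outlier*, and $e_{ij}$ is drawn from a law $\mu$. Throughout, $\mu$ is **symmetric and has no atoms**. It may depend on $n$ and need not have any moments. The model of [3] is $\mu=U(-L,L)$. Put

$$d=nq,\qquad \lambda=nqp^2.$$

**Recovered Nodes.** Let $u=\hat\theta-\theta$. A *class* is a maximal set of nodes on which $u$ is constant. Scores are defined only up to a common shift, so the numbers of recovered and missed nodes are

$$R=\max_{t\in\mathbb R}\#\{i:\hat\theta_i=\theta_i+t\},\qquad M=n-R.$$

Exact recovery in the sense of [3] is $M=0$. "With high probability" means with probability tending to one as $n\to\infty$.

## A Theory of Partial and Complete Recovery

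Let $\rho(\lambda)$ be the largest solution in $[0,1]$ of

$$\rho=2\Phi(\rho\sqrt\lambda)-1. \tag{2}$$

For $\lambda>0$ the right side is strictly concave in $\rho$, with slope $\sqrt{2\lambda/\pi}$ at zero. Hence $\rho(\lambda)=0$ for $\lambda\le\pi/2$, and $\rho(\lambda)$ is positive and increasing for $\lambda>\pi/2$.

**Theorem 1 [Recovered Fraction]** There is an absolute constant $C$ such that, for all $n,p,q,\mu$, with probability at least $1-C\exp(-n/(C\sqrt d))$, every solution of (1) satisfies

$$\Big|\frac Rn-\rho(\lambda)\Big|\le Cd^{-1/20}.$$

**Remark 1** The degree $d$ may grow arbitrarily slowly, so the graph need not be connected. The exponent $1/20$ is not optimized. The limiting fraction rises quickly: $\rho(2)\approx0.62$, $\rho(4)\approx0.94$ and $\rho(9)\approx0.997$.

**Remark 2** Equation (2) has a heuristic reading. The signs of the outliers at a node sum to about $\sqrt d\,Z$, with $Z$ standard normal. A central class of size $\rho n$ holds the node by about $\rho\sqrt{\lambda d}$ inliers, so it keeps the nodes with $|Z|\le\rho\sqrt\lambda$. A central fused block also appears in one-dimensional convex clustering of unimodal data [14], which is the closest phenomenon we know. In (1) there is no quadratic term, and the main task is to control the outliers for an arbitrary $\mu$.

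**Remark 3 (AE)** For outliers uniform on the circle, AE begins to correlate with the signal at $p=1/\sqrt{nq}$ [3, 5]. L1-norm ranking begins to recover a positive fraction of the scores with zero error at $\sqrt{\pi/2}\approx1.25$ times this value.

The next theorem follows the missed nodes as $\lambda$ grows. Put

$$\beta=1-q+q\sqrt{1-p^2},\qquad \Lambda=-(n-1)\log\beta,\qquad \chi=ne^{-\Lambda}.$$

**Theorem 2 [Missed Nodes]**

(a) For all $n,p,q,\mu$, the probability that some solution of (1) has $M>0$ is at most $2\chi+C\chi^{4/3}$, with $C$ absolute.

(b) Suppose $\limsup p<1$, $\Lambda\to\infty$ and $\limsup\Lambda/\log n<1$. For each fixed $\gamma>0$, with high probability every solution satisfies

$$ne^{-(1+\gamma)\Lambda}\le M\le ne^{-(1-\gamma)\Lambda}.$$

**Remark 4** The bound in [3] is $2n\exp(-c_{p,q}(n-1)qp^2)$ with $c_{p,q}=1/(2+2p/3-4p^2q/3)$. Its exponent is Bernstein's estimate for the sum $D(\{i\})$ defined below. The exact Chernoff exponent of that sum is $\Lambda$, which is therefore never smaller. The ratio tends to $8/3$ as $p\to1$ and $q\to0$. Part (a) uses the union bound over cuts familiar from the binary model [11, 12], where the same exponent occurs. For $p$ bounded away from $1$, part (b) shows that $\Lambda\sim\log n$ is the sharp threshold for $M=0$.

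**Theorem 3 [Stability]** Suppose $0<\lambda\le4\log d$. Replace the zero errors on the inliers by arbitrary numbers $\zeta_{ij}=-\zeta_{ji}$, which may depend on all the data, and put

$$\sigma=\frac{2}{n^2qp}\sum_{\text{inliers }\{i,j\}}|\zeta_{ij}|.$$

With the probability in Theorem 1, the following holds for every $\zeta$, every solution of (1) and every $\varepsilon\ge Cd^{-1/20}$. The errors $u_i$ of at least $(\rho(\lambda)-\varepsilon)n$ nodes lie in one interval of length $32\sqrt\lambda\,\sigma/\varepsilon^4$.

**Theorem 4 [Error Distribution]** Let $\mu=U(-L,L)$, $d\to\infty$ and $\lambda\to\lambda_0<\infty$. Take any solution of (1), shifted so that the $\lceil n/2\rceil$-th largest $u_i$ is zero. The empirical distribution of the numbers $\sqrt d\,u_i/L$ converges weakly, in probability, to the law of

$$T(Z)=\operatorname{sgn}(Z)\Big(|Z|-\sqrt{\lambda_0}\,\big(2\Phi(|Z|)-1\big)\Big)_+,\qquad Z\sim N(0,1).$$

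**Remark 5** The limit law has an atom of mass $\rho(\lambda_0)$ at zero, and the remaining errors have scale $L/\sqrt d$. In Theorem 3, $\sigma$ is essentially the average noise on an inlier, and the bound does not involve the size of the outliers.

## Algorithm

By Theorem 2, (1) alone needs the logarithmic factor to recover every node. The missed nodes can, however, be repaired from the data. Call an edge *tight* if $\hat\theta_i-\hat\theta_j=x_{ij}$.

1. Compute any solution $\hat\theta$ of (1).
2. Delete all bridges from the graph of tight edges. Let $A$ be a largest remaining component.
3. While some $i\notin A$ has two distinct neighbours $j,k\in A$ with $\hat\theta_j+x_{ij}=\hat\theta_k+x_{ik}$, set $\hat\theta_i$ to this common value and add $i$ to $A$.

**Theorem 5 [Complete Recovery]** In the model with exact inliers, suppose

$$\liminf nqp^2>\pi/2\qquad\text{and}\qquad nqp-\log n-\log\log n\to\infty.$$

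With high probability the algorithm returns $\theta$ exactly, up to a common shift.

**Remark 6** Since $nqp=\sqrt{\lambda d}$, the second condition follows from the first when $nq\ge\log^2n$. In that range $p\ge(1+\varepsilon)\sqrt{\pi/(2nq)}$ suffices for any fixed $\varepsilon>0$, whereas [3] needs $p$ of order $\sqrt{\log n/(nq)}$. Step 3 is bootstrap percolation with threshold two [15]. Steps 2 and 3 use exact equality tests. We do not claim that $\pi/2$ is a barrier for other algorithms.

## Proofs

Below, $C$ is an absolute constant that may change from line to line. For a vector $f$ and $A\subseteq V$, write $f(A)=\sum_{i\in A}f_i$.

### Flows and cuts

The error $u$ minimizes $\sum|u_i-u_j-e_{ij}|$. By the subgradient condition there is a flow $\xi_{ij}=-\xi_{ji}\in[-1,1]$ on $E$ with $\sum_j\xi_{ij}=0$ at every node, and with $\xi_{ij}=\operatorname{sgn}(u_i-u_j-e_{ij})$ on every edge that is not tight. Up to sign, this is the dual flow of [3]. On outliers put $\eta_{ij}=\xi_{ij}+\operatorname{sgn}e_{ij}$, and put $\eta_{ij}=0$ on all other pairs. Define

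$$h_i=\sum_{j:\ ij\text{ outlier}}\operatorname{sgn}e_{ij},\qquad b_i=\sum_{j:\ ij\text{ inlier}}\xi_{ij},\qquad y_i=\sum_j\eta_{ij}.$$

Let $c(A)$ be the number of inliers between $A$ and $A^c$, and let $D(A)=c(A)-h(A)$. Edges inside $A$ cancel in $h(A)$, $b(A)$ and $y(A)$. Thus

$$h(A)=b(A)+y(A),\qquad |b(A)|\le c(A). \tag{3}$$

Consider an outlier with $u_i\ge u_j$. If $e_{ij}<0$ then $\eta_{ij}=0$, and if $e_{ij}>0$ then $\eta_{ij}=\xi_{ij}+1$. So

$$u_i\ge u_j\ \Longrightarrow\ \eta_{ij}\ge0. \tag{4}$$

An *upper set* is a set $S=\{i:u_i>t\}$. Every inlier leaving it has $\xi_{ij}=1$, so

$$b(S)=c(S),\qquad D(S)=-y(S)\le0. \tag{5}$$

For a fixed $A$ of size $k$, $D(A)$ is a sum of $k(n-k)$ independent variables. They equal $1,-1,0$ with probabilities $q(1+p)/2$, $q(1-p)/2$, $1-q$. For $p<1$ and $\tau=\frac12\log\frac{1+p}{1-p}$,

$$\mathbb E\,e^{-\tau D(A)}=\beta^{k(n-k)}. \tag{6}$$

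Hence $\mathbb P(D(A)\le0)\le\beta^{k(n-k)}$. For $p=1$ this holds directly.

Given a solution, relabel and shift so that $u_1\ge\dots\ge u_n$ and $u_{\lceil n/2\rceil}=0$. The sets $S_+=\{u>0\}$ and $S_-=\{u<0\}$ have size at most $n/2$, and $M\le|S_+|+|S_-|$. Both $S_+$ and $S_-^c$ are upper sets. So for $m>0$,

$$\mathbb P\big(\text{some solution has }\max(|S_+|,|S_-|)\ge m\big)\le2\sum_{m\le k\le n/2}\binom nk\beta^{k(n-k)}. \tag{7}$$

Finally, if each random variable $F_i$ depends only on the pairs containing node $i$, then

$$\operatorname{Var}\sum_iF_i\le2\sum_i\operatorname{Var}F_i. \tag{8}$$

Indeed, in the orthogonal Hoeffding decomposition, a component indexed by a nonempty set of pairs occurs in at most two of the $F_i$.

### Proof of Theorem 1

By enlarging $C$ we may assume $d\ge d_0$, a large absolute constant. Note that $n\ge d$.

Suppose first that $\lambda>4\log d$. Since $\beta\le e^{-qp^2/2}$, we have $\beta^{n-k}\le1/d$ for $k\le n/2$. For $k\ge n/\sqrt d$, the $k$-th term of (7) is then at most $(e/\sqrt d)^k\le e^{-k}$. So $M\le2n/\sqrt d$ with probability at least $1-4e^{-n/\sqrt d}$. Also $2\Phi(\sqrt\lambda/2)-1>1/2$, which gives $\rho\ge1/2$ and

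$$1-\rho=2\big(1-\Phi(\rho\sqrt\lambda)\big)\le e^{-\lambda/8}\le d^{-1/2}.$$

This proves the theorem in that case.

From now on $\lambda\le4\log d$. Put $a=\sqrt\lambda$, $\delta=d^{-1/5}$ and $\phi=\Phi'$. For $s\in[0,1]$ define

$$J(s)=\int_{1-s}^1\Phi^{-1}(r)\,dr=\phi(\Phi^{-1}(s)),\qquad g(s)=J(s)-as(1-s).$$

Let $\bar g$ be the least concave majorant of $g$, the construction familiar from isotonic regression. We will show that an upper set can have size $sn$ only if $g(s)$ is close to $\bar g(s)$. An interval on which $g<\bar g$ must then be almost covered by a single class.

**Lemma 1** With probability at least $1-3e^{-n/(7\sqrt d)}$, for all $0\le k\le n$ and $s=k/n$,

$$\Big|\max_{|A|=k}\frac{h(A)}{n\sqrt d}-J(s)\Big|\le\delta,\qquad \max_{|A|=k}\Big|\frac{c(A)}{n\sqrt d}-as(1-s)\Big|\le\delta.$$

*Proof.* The count $c(A)$ is binomial with mean $as(1-s)n\sqrt d$. By Bernstein's inequality it is within $Cn(\sqrt a\,d^{1/4}+1)\le\delta n\sqrt d$ of its mean, except with probability $2e^{-2n}$. A union bound over $A$ gives the second claim with failure probability at most $2e^{-n}$.

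Let $Z_i=h_i/\sqrt d$. These variables have a common law $\nu$, with distribution function $F$. Let $\hat\nu$ be their empirical law. The Wasserstein distance $W_1$ is the $L^1$ distance between distribution functions, and also between quantile functions. So the left side of the first claim is at most $Y=W_1(\hat\nu,N(0,1))$.

Since $\mathbb EZ_1^4\le4$, inequality (8) gives

$$\mathbb E\,W_1(\hat\nu,\nu)\le\sqrt{2/n}\int\sqrt{F(1-F)}\le C/\sqrt n.$$

The mean central limit theorem [16] states that a sum of independent centred variables $X_j$ with total variance $v$ is within $\sum\mathbb E|X_j|^3/v$ of $N(0,v)$ in $W_1$. For $Z_1$ this bound is $d^{-1/2}$, and $v=(1-1/n)(1-p)$. As $p=a/\sqrt d$, we obtain $\mathbb EY\le C(1+a)/\sqrt d$.

Now expose the pairs one at a time. Each pair contributes a sign in $\{0,\pm1\}$ to $h$, which is nonzero with probability at most $q$. Changing it from $0$ to $\pm1$ changes $Y$ by at most $2/(n\sqrt d)$. The Doob martingale of $Y$ therefore has increments bounded by $B=4/(n\sqrt d)$. Its total conditional variance is at most $\binom n2\,4q/(n^2d)\le v_0:=2/n$. Freedman's inequality [17] bounds the probability of an upward deviation $t$ by $\exp(-t^2/(2v_0+2Bt/3))$. For $t=d^{-1/4}$ this is at most $e^{-n/(7\sqrt d)}$, and $\mathbb EY+t\le\delta$. ∎

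Next we count the outliers whose residual changes sign. Let $q'=q(1-p)$ and $\Psi(t)=2\mu((-\infty,t])-1$. The function $\Psi$ is odd and nondecreasing. For any $u\in\mathbb R^n$ and $A\subseteq V$, set

$$X(u,A)=\#\{(i,j)\in A\times A^c:\ ij\text{ is an outlier and }0<e_{ij}<u_i-u_j\},$$

$$\bar X(u,A)=\frac{q'}2\sum_{i\in A,\ j\notin A}\Psi(u_i-u_j)_+.$$

For fixed $(u,A)$, $X$ is a sum of independent Bernoulli variables with mean $\bar X$. The next lemma uses the Vapnik–Chervonenkis symmetrization for relative deviations.

**Lemma 2** With probability at least $1-3e^{-n}$, for all $u\in\mathbb R^n$ and all $A\subseteq V$,

$$\Big|\sqrt{X(u,A)}-\sqrt{\bar X(u,A)}\Big|\le3\sqrt{n\log d}.$$

*Proof.* Let $X'$ be computed from an independent copy of the data. For fixed $(u,A)$ with $\bar X>0$, we have $\mathbb E(\sqrt{X'}-\sqrt{\bar X})^2\le\operatorname{Var}X'/\bar X\le1$. So $|\sqrt{X'}-\sqrt{\bar X}|\le2$ with probability at least $3/4$, and this is trivial if $\bar X=0$. Apply it at a pair $(u,A)$ where the first sample violates the lemma. With $t=2\sqrt{n\log d}$, the failure probability is at most

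$$\tfrac43\,\mathbb P\big(\exists\,u,A:\ |X-X'|>t\sqrt{X+X'}\big).$$

Exchange the two samples on each pair independently with probability $1/2$. This preserves their joint law. Condition on the samples before the exchange. For fixed $(u,A)$, the sum $X+X'$ is now constant, and $X-X'$ is a sum of at most $X+X'$ independent fair signs. Hoeffding's inequality bounds the probability for this $(u,A)$ by $2e^{-t^2/2}=2d^{-2n}$.

Let $N$ be the total number of outliers in the two samples, each oriented so that its error is positive. The vector $u$ enters only through the $N$ indicators $\mathbf 1\{u_i-u_j-e_{ij}>0\}$. We may take $u_n=0$. The indicators then record which of $N$ given points of $\mathbb R^n$ lie in the homogeneous open half-space with normal $(u_1,\dots,u_{n-1},1)$. Such half-spaces have VC dimension $n$. By Sauer's lemma the number of patterns is at most $\sum_{k\le n}\binom Nk\le d^n(1+1/d)^N$.

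Since $N\sim\mathrm{Bin}(n(n-1),q')$, we have $\mathbb E(1+1/d)^N\le e^n$. A union bound over patterns and over $A$ gives failure probability at most $\frac83(2e/d)^n\le3e^{-n}$. ∎

Let $\mathcal E$ be the event that the conclusions of Lemmas 1 and 2 hold, and that the errors do not sum to zero along any cycle containing an outlier. The last condition holds almost surely, because $\mu$ has no atoms. The rest of the proof is deterministic on $\mathcal E$.

For a solution with $u_1\ge\dots\ge u_n$, define

$$K(t)=q'\sum_j\Psi(t-u_j),\qquad \kappa_i=K(u_i).$$

Whatever $\mu$ is, $\kappa_1\ge\dots\ge\kappa_n$, and $\kappa$ is constant on each class.

**Lemma 3** On $\mathcal E$, every solution satisfies

$$q'\sum_{i<j}\Psi(u_i-u_j)\le C(1+a)n\sqrt d, \tag{9}$$

$$|y(A)-\kappa(A)|\le\delta n\sqrt d\quad\text{for all }A\subseteq V. \tag{10}$$

This remains true after any perturbation of the errors on the inliers.

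*Proof.* We use (3) and (4), which hold after such a perturbation, and not (5). Let $m=\lfloor n/2\rfloor$ and $S=\{1,\dots,m\}$. Each edge counted by $X(u,S)$ has $\eta_{ij}=2$. By (4), (3) and Lemma 1,

$$2X(u,S)\le y(S)\le h(S)+c(S)\le C(1+a)n\sqrt d.$$

Lemma 2 then gives $\bar X(u,S)\le C(1+a)n\sqrt d$.

Let $\Gamma=\sum_{i\le m<j}\Psi(u_i-u_j)$, so that $q'\Gamma=2\bar X(u,S)$. For $i<j\le m$, monotonicity gives

$$\Psi(u_i-u_j)\le\frac1{n-m}\sum_{k>m}\Psi(u_i-u_k).$$

So the pairs inside $S$ contribute at most $\frac{m-1}{n-m}\Gamma\le\Gamma$ to the sum in (9). In the same way, the pairs inside $S^c$ contribute at most $\frac{n-m-1}{m}\Gamma\le\Gamma$. The sum is thus at most $3\Gamma$, which proves (9).

By (9), $\bar X(u,A)\le C(1+a)n\sqrt d$ for every $A$. Lemma 2 and $a\le2\sqrt{\log d}$ now give

$$|X(u,A)-\bar X(u,A)|\le Cnd^{1/4}\log d\quad\text{for every }A.$$

Errors sum to zero along any cycle of tight edges, so the tight outliers form a forest. Every other outlier with $e_{ij}>0$ has $\eta_{ij}=2\cdot\mathbf 1\{e_{ij}<u_i-u_j\}$. Therefore

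$$|y(A)-2X(u,A)+2X(u,A^c)|\le2n.$$

Since $\Psi$ is odd, $\kappa(A)=2\bar X(u,A)-2\bar X(u,A^c)$. This proves (10) for $d\ge d_0$. ∎

**Lemma 4** Let $s_\pm=(1\pm\rho(\lambda))/2$.

(i) $\bar g=g$ outside $[s_-,s_+]$, and $\bar g$ equals the constant $g(s_+)$ on $[s_-,s_+]$.

(ii) On $[s_-,s_+]$, $\ \bar g(s)-g(s)\ge\frac58(s-s_-)^2(s_+-s)^2$.

(iii) The function $g(s)+\frac58(s-s_+)^4$ is concave on $[s_+,1]$.

*Proof.* We have $g(s)=g(1-s)$. With $z=\Phi^{-1}(1-s)$,

$$g'=z-a(2\Phi(z)-1),\quad g''=2a-\frac1J,\quad g'''=\frac z{J^2},\quad g''''=-\frac{1+2z^2}{J^3}\le-(2\pi)^{3/2}<-15.$$

By the discussion after (2), $g'$ is negative for $0<z<a\rho$ and positive for $z>a\rho$. The point $z=a\rho$ corresponds to $s=s_-$. So $g$ attains its maximum at $s_\pm$, and $g''(s_+)\le0$. Also $g'''(s_+)\le0$. Hence $g''(s)\le-\frac{15}2(s-s_+)^2$ for $s\ge s_+$. This proves (iii), and (i) follows by symmetry.

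For (ii) assume $s_-<s_+$. The cubic Hermite interpolant of $g$ at $s_\pm$ is the constant $g(s_+)$. Its remainder formula gives $g(s)-g(s_+)=\frac1{24}g''''(s')(s-s_-)^2(s-s_+)^2$ for some $s'\in[s_-,s_+]$. ∎

**Completion of the proof.** Define

$$H(k/n)=\frac{\kappa_1+\dots+\kappa_k}{n\sqrt d}=\max_{|A|=k}\frac{\kappa(A)}{n\sqrt d},$$

and interpolate linearly. Then $H$ is concave. Call $s$ a *break point* if some upper set has size $sn$. This includes $0$ and $1$. The classes correspond to the intervals between consecutive break points, and $H$ is linear on each such interval.

Let $A$ maximize $h(A)$ among sets of size $k$. By (10), (3) and Lemma 1,

$$H(k/n)\ge\frac{h(A)-c(A)}{n\sqrt d}-\delta\ge g(k/n)-3\delta.$$

On an interval of length $1/n$, $g$ varies by at most $J(1/n)+a/n\le n^{-1/2}+a/n\le\delta$. So $H+4\delta$ is a concave majorant of $g$, and

$$H\ge\bar g-4\delta\quad\text{on }[0,1]. \tag{11}$$

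If $S$ is an upper set of size $sn$, then (10), (5) and Lemma 1 give

$$H(s)=\frac{\kappa(S)}{n\sqrt d}\le\frac{h(S)-c(S)}{n\sqrt d}+\delta\le g(s)+3\delta. \tag{12}$$

Since $H$ is linear between break points and $\bar g$ is concave, (11) and (12) imply

$$|H-\bar g|\le4\delta\quad\text{on }[0,1]. \tag{13}$$

*Lower bound on $R$.* By (11) and (12), every break point has $\bar g(s)-g(s)\le7\delta$. By Lemma 4(ii), none lies in $[s_-+2\delta^{1/4},\,s_+-2\delta^{1/4}]$. Hence $R/n\ge\rho-4\delta^{1/4}$.

*Upper bound on $R$.* Suppose $H$ is linear on $[t,t+2\ell]\subseteq[s_+,1]$, and put $r=t-s_+\ge0$. By (13) and Lemma 4(i), (iii),

$$16\delta\ge2g(t+\ell)-g(t)-g(t+2\ell)\ge\tfrac58\big[(r+2\ell)^4-2(r+\ell)^4+r^4\big]\ge8\ell^4.$$

So $2\ell\le3\delta^{1/4}$. The same holds on $[0,s_-]$. The interval of any class therefore has length at most $\rho+6\delta^{1/4}$. Since $\delta^{1/4}=d^{-1/20}$, Theorem 1 follows. ∎

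### Proof of Theorem 2

(a) We may assume $\chi\le1$. Apply (7) with $m=1$. The term $k=1$ equals $\chi$. For $2\le k\le n/2$ we have $n^{1/n}\le(2k)^{1/(2k)}$ and $k(n-k)/(n-1)\ge4/3$. Therefore

$$\binom nk\beta^{k(n-k)}\le\frac{n^{k(k-1)/(n-1)}}{k!}\,\chi^{k(n-k)/(n-1)}\le\frac{(2k)^{k/2}}{k!}\,\chi^{4/3}.$$

These coefficients are summable.

(b) Fix $\gamma\in(0,1)$. With $s=k/n$, the $k$-th term of (7) is at most

$$\exp\big(k\,[1-\log s-\Lambda(1-s)]\big).$$

The bracket is convex in $s$, and it tends to $-\infty$ at both $s=e^{-(1-\gamma/2)\Lambda}$ and $s=1/2$. So with high probability every solution has $|S_+|+|S_-|\le2ne^{-(1-\gamma/2)\Lambda}$. This proves the upper bound. It also shows that $\{u=0\}$ is the largest class, so $M=|S_+|+|S_-|$.

For the lower bound let $B=\{i:D(\{i\})\le-1/\tau\}$. If $i\in B$ and $u_i=0$, then (3) and (4) give

$$1/\tau\le h_i-c(\{i\})\le y_i\le\sum_{j\in S_-}\eta_{ij}.$$

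Summing over these nodes and using (4) and (5),

$$|B|-M\le\tau\,y(S_-^c)=-\tau D(S_-^c).$$

By (6) and Markov's inequality, $-\tau D(A^c)\le2|A|\log(en/|A|)$ for all nonempty $A$, except with probability at most $\sum_{k=1}^n(k/(en))^k=o(1)$. The function $k\log(en/k)$ increases on $[0,n]$, with value zero at $k=0$. So with high probability every solution satisfies

$$|B|\le3M\log(en/M). \tag{14}$$

It remains to estimate $|B|$. Tilt the law of $D(\{1\})$ by the density $e^{\Lambda-\tau D(\{1\})}$. Under the tilted law the summands are independent, bounded and symmetric, with total variance $v=(n-1)q\sqrt{1-p^2}/\beta$. Since $p$ is bounded away from $1$, we have $v\asymp d$, $\tau\asymp p$ and $\tau^2v\asymp\Lambda\to\infty$.

By the central limit theorem, the event $-2\sqrt v\le D(\{1\})\le-\sqrt v$ has tilted probability at least some constant $c_0>0$. Eventually $\sqrt v\ge1/\tau$, so

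$$\mathbb P(1\in B)\ge c_0e^{-\Lambda-2\tau\sqrt v}=e^{-(1+o(1))\Lambda}.$$

Thus $\mathbb E|B|\to\infty$. By (8), $\operatorname{Var}|B|\le2\mathbb E|B|$, so $|B|\ge ne^{-(1+o(1))\Lambda}$ with high probability. Now (14) gives $M\ge ne^{-(1+\gamma)\Lambda}$. ∎

### Proof of Theorem 3

We may assume $\varepsilon<\rho$. For $C$ large this forces $d\ge d_0$ and $7\delta\le\varepsilon^4/128$. Work on $\mathcal E$. Lemma 3 and (11) remain valid, since they do not use (5).

Let $S_t=\{u>t\}$ and $s_t=|S_t|/n$. Let $N(t)$ count the inliers with $u_i>t\ge u_j$ and $u_i-u_j\le|\zeta_{ij}|$. Every other inlier leaving $S_t$ has $\xi_{ij}=1$, so $b(S_t)\ge c(S_t)-2N(t)$. Using this in (12) in place of (5), and combining with (11), we get

$$\bar g(s_t)-g(s_t)\le7\delta+\frac{2N(t)}{n\sqrt d}.$$

An inlier is counted in $N(t)$ for a set of $t$ of length at most $|\zeta_{ij}|$. Hence $\int N(t)\,dt\le\sigma an\sqrt d/2$.

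Put $k=\lceil(s_-+\varepsilon/2)n\rceil$ and $l=\lfloor(s_+-\varepsilon/2)n\rfloor+1$. For $u_l\le t<u_k$ we have $s_t\in[s_-+\varepsilon/2,\,s_+-\varepsilon/2]$. Lemma 4(ii) then gives $\bar g(s_t)-g(s_t)\ge5\varepsilon^4/128$. Integrating over these $t$ yields

$$\frac{\varepsilon^4}{32}(u_k-u_l)\le a\sigma.$$

The interval $[u_l,u_k]$ contains the errors of at least $l-k+1\ge(\rho-\varepsilon)n$ nodes. ∎

### Proof of Theorem 4

Since $\mathbb P(\mathcal E)\to1$, it suffices to consider an arbitrary sequence of samples in $\mathcal E$ and of solutions. By (13), $H$ converges uniformly to the function $\bar g$ with $a=\sqrt{\lambda_0}$. By Lemma 4 this limit is differentiable on $(0,1)$, with derivative $T(\Phi^{-1}(1-s))$. The slopes of concave functions converge wherever the limit is differentiable. Therefore

$$K(u_k)/\sqrt d\to T(\Phi^{-1}(1-s))\quad\text{whenever }k/n\to s\in(0,1). \tag{15}$$

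Taking $k=\lceil n/2\rceil$ shows that $K(0)/\sqrt d\to0$.

Here $\Psi(t)=t/L$ for $|t|\le L$, and $p\to0$. A node with $|u_i|>L/2$ differs by more than $L/2$ from at least $n/2$ nodes. By (9) there are only $O(n/\sqrt d)$ such nodes. So all difference quotients of $K$ on $[-L/2,L/2]$ lie between $(1-o(1))d/L$ and $d/L$, and the $u_k$ in (15) eventually lie in that interval. Hence

$$\sqrt d\,u_k/L\to T(\Phi^{-1}(1-s)).$$

This is convergence of the quantile functions, which proves the theorem. ∎

### Proof of Theorem 5

The hypotheses give $d\to\infty$. By Theorem 1 there is a constant $\gamma>0$ such that, with high probability, every solution has $R\ge3\gamma n$. The inliers form a random graph $G(n,r)$ with $r=qp$.

*Step 2 finds a large correct set.* Any two fixed disjoint sets of size at least $\gamma n$ are joined by at least $n$ inliers, except with probability $\exp(-\gamma^2n^2r/8)$, by Chernoff's bound. There are at most $3^n$ such pairs of sets and $nr\to\infty$. So with high probability this holds for all of them.

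Errors sum to zero along a cycle of tight edges, so almost surely such a cycle consists of inliers. A tight inlier has $u_i=u_j$. Hence each component in Step 2 lies in one class.

Suppose all components had size less than $\gamma n$. The largest class could then be split into two unions of components, each of size at least $\gamma n$. Every inlier between the two parts is tight, so it is a deleted bridge. A graph has at most $n-1$ bridges, a contradiction. Thus $|A|\ge\gamma n$, and $u$ is constant on $A$.

*Step 3 makes no error.* While $u$ is constant on $A$, two proposals for $i$ agree exactly when $e_{ij}=e_{ik}$. Almost surely this happens only if both edges are inliers, and then the proposed value is correct.

*Step 3 reaches every node.* Otherwise there is a set $B$ of size $1\le k\le(1-\gamma)n$ in which every node has at most one inlier to $B^c$. The probability of this event decreases with $r$. We may therefore assume $nr=\log n+\log\log n+\omega$, where $\omega\to\infty$ and $\omega\le\log\log n$. The probability is then at most

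$$\sum_k\binom nk\big[(1+nr)e^{-r(n-k-1)}\big]^k\le\sum_k\Big(Ce^{-\omega}\,\frac{e^{rk}}k\Big)^k.$$

The function $e^{rk}/k$ is convex. It is bounded at $k=1$ and tends to zero at $k=(1-\gamma)n$. So it is bounded on the whole range, and the sum tends to zero. ∎
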